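# Bayesian Learning under Feedback: The Size of the Set Where Consistency Fails

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Risk-aware model predictive control (MPC) relies on the posterior converging to the true parameter. On a continuous parameter space this can fail at exceptional parameters, even if informative inputs recur forever. We determine how large the exceptional set can be. We consider the exact posterior on a compact Euclidean parameter set, with any prior and any feedback policy. The transition kernel is assumed Lipschitz in the parameter, in the sense of the Rényi divergence of order two. Excitation is the Kullback–Leibler information from those steps whose information is bounded below and whose sensitivity is bounded above. If the excitation against every wrong parameter exceeds a rate $g$, the posterior is strongly consistent outside a Hausdorff-type null set determined by $g$ and the prior. For rates of at most logarithmic growth, we prove a matching converse in a linear Gaussian system with a two-valued input gain. In particular, for $d$-regular priors, bounded sensitivity and excitation $a\log k$ with $0<a<d/2$, the largest possible Hausdorff dimension of the failure set is exactly $d-2a$.**

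## I. Introduction

A learning-based predictive controller chooses the data from which it learns, so its estimator cannot be analyzed as if the data were independent. Li, Lin, Zhou and Zhang [1] proposed a risk-aware MPC scheme driven by a Bayesian posterior. Their main result, Theorem IV.2, gives strong consistency when the parameter set is countable, the true parameter has positive prior mass, and the transition kernels are linearly independent. Their later paper [2] requires distinguishability only jointly over limit points of the trajectory. Neither paper treats continuous parameter spaces.

For continuous parameters under feedback, two kinds of result are known. Results of the first kind descend from Doob's theorem [3]. They require little more than divergent information, but they exclude a prior-null set of parameters [4]–[6], which can be nonempty [7]. Results of the second kind hold at every parameter but require a rate. The main example is the superlogarithmic excitation condition of Lai and Wei [8], which has nonlinear counterparts [9], [10]. Recent work also treats Bernstein–von Mises theorems for adaptive data [11] and Bayesian control with Markov side information [12].

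In this paper, we describe the range between these two kinds of result. To each excitation rate $g$ we attach a class of *$g$-null* sets. Under a Lipschitz assumption on the kernel, Theorem IV.4 shows that excitation above rate $g$ gives consistency outside a $g$-null set, for every prior and policy. Atoms of the prior are never exceptional. Theorem IV.6 gives the converse for rates of at most logarithmic growth. In a fixed linear system, every $g$-null set of zero-gain parameters is a failure set for some bounded feedback with excitation at rate $g$. The dimension formula $d-2a$ follows.

The almost-everywhere and everywhere statements at the two ends of this range are of known type. The contribution is the description of the exceptional sets in between, together with its converse. We are not aware of an earlier result of this kind.

Several ideas are borrowed. Combining tests with prior mass goes back to Schwartz [13], and transferring prior-averaged bounds to a single parameter is central to Kleijn's remote contiguity [14]. Rissanen [15] and Barron and Hengartner [16] show that a predictor can beat the usual coding rate only at few parameters. Lutz [17] relates martingale growth to Hausdorff dimension. For test supermartingales see [18]. The feedback in our converse adapts the counterexample in [8].

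## II. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k,\theta^*)+w_k,$$
with a fixed initial state, i.i.d. noise, and an unknown parameter $\theta^*$ in a compact set $\Theta\subset\mathbb R^m$. Write $z_k=(x_k,u_k)$. We use the system only through its transition density $q(\cdot\,;\theta,z)$, which is assumed jointly measurable and strictly positive.

A *policy* selects $u_k$ from the observed past, possibly with independent randomization. It is the same rule for all values of the parameter and is otherwise arbitrary. Let $P_\theta$ be the law of the closed loop under $\theta$, and let $\mathcal F_k=\sigma(z_0,\dots,z_k)$.

For a control law $\psi$ over a prediction horizon $H$, let $V_\theta^\psi(x)$ be the expected value of the horizon cost $J$ from state $x$ under $\theta$. The ideal MPC problem is to minimize $V^\psi_{\theta^*}(x_k)$ over $\psi$.

Neighborhoods are relative to $\Theta$, and $B(c,r)=\{\theta\in\Theta:|\theta-c|\le r\}$.

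## III. Bayesian Risk-Aware MPC

### A. Bayesian Update

Let $\pi_0$ be any Borel probability measure on $\Theta$. The likelihood and the posterior are
$$L_k(\theta)=\prod_{j<k}q(x_{j+1};\theta,z_j),\qquad \pi_k(A)=\frac{\int_AL_k\,d\pi_0}{\int_\Theta L_k\,d\pi_0}.$$
As in the analysis of [1], we study the exact posterior and not its particle approximation.

For Borel $A\subset\Theta$, define the finite measure $P_A=\int_AP_\theta\,\pi_0(d\theta)$. Since the policy does not depend on $\theta$, on $\mathcal F_k$ we have
$$\frac{dP_\theta}{dP_{\theta'}}=\frac{L_k(\theta)}{L_k(\theta')},\qquad \frac{dP_A}{dP_\Theta}=\pi_k(A).\tag{1}$$

**Assumption III.1.** *There is a measurable function $\Lambda\ge1$, called the sensitivity, such that for all $\theta,\theta',z$,*
$$\log\int\frac{q(x;\theta,z)^2}{q(x;\theta',z)}\,dx\le\Lambda(z)\,|\theta-\theta'|^2 .$$

For standard Gaussian noise the left side equals $|f(z,\theta)-f(z,\theta')|^2$. The assumption then says that $f$ is Lipschitz in $\theta$, with a constant that may depend on $z$. It holds for the example in [1] with $\Lambda=1+x^2+u^2$. No stability is required.

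We measure time by the accumulated sensitivity
$$s_k=\sum_{j<k}\Lambda(z_j)\ge k,$$
which is of order $k$ when $\Lambda$ is bounded.

### B. Risk-Aware Control Policy

Fix $\gamma\in(0,1)$. Let $\mathcal C_k^\gamma$ be the box whose sides join the $(1-\gamma)/2$ and $(1+\gamma)/2$ quantiles of the marginals of $\pi_k$. The controller of [1] picks the parameter $\theta_k\in\mathcal C_k^\gamma\cap\Theta$ with the worst optimal cost. It then applies the first stage of a law $\psi_k$ that is optimal for $\theta_k$. A risk monitor may add probing inputs. This scheme is one of the policies allowed in Section II.

## IV. Convergence Analysis

### A. Consistency of the Bayesian Estimator

Consistency means that $\pi_k$ converges weakly to $\delta_{\theta^*}$, written $\pi_k\Rightarrow\delta_{\theta^*}$. A *rate* is a continuous, strictly increasing, unbounded function $g:[1,\infty)\to[0,\infty)$. Let $K(\theta,\theta';z)$ be the Kullback–Leibler divergence of $q(\cdot\,;\theta,z)$ from $q(\cdot\,;\theta',z)$.

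**Definition IV.1.** *For $\tau>0$, the excitation of $\theta$ against $\theta'$ is*
$$I_k^\tau(\theta,\theta')=\sum_{j<k}K(\theta,\theta';z_j)\,\mathbf 1\{K(\theta,\theta';z_j)\ge\tau,\ \Lambda(z_j)\le1/\tau\}.$$
*Its size relative to a rate $g$ is*
$$a_g(\theta,\theta')=\sup_{\tau>0}\ \liminf_{k\to\infty}\frac{I^\tau_k(\theta,\theta')}{g(s_k)}.$$

These quantities depend on the trajectory. No uniformity in $\theta'$ will be needed. Section V shows that the threshold $\tau$ cannot be dropped.

**Definition IV.2.** *A set $E\subset\Theta$ is $g$-null if there are countably many balls $B(c_i,r_i)$, with $c_i\in\Theta$ and $0<r_i<1$, such that each point of $E$ lies in infinitely many of them and*
$$\sum_i\pi_0\big(B(c_i,2r_i)\big)\,e^{g(r_i^{-2})}<\infty .$$

Call the prior *$d$-regular* if $\pi_0(B(\theta,r))/r^d$ is bounded above and away from zero for $\theta\in\Theta$ and $0<r\le2$. An example is the uniform prior on a convex body in $\mathbb R^d$. Write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure.

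**Lemma IV.1.**

1. *Countable unions of $g$-null sets are $g$-null, and so is $\Theta\setminus\operatorname{supp}\pi_0$.*
2. *A $g$-null set has prior measure zero. It contains no $\theta$ with $\inf_{0<r<1}\pi_0(B(\theta,r))e^{g(r^{-2})}>0$, and in particular no atom.*
3. *Let $\pi_0$ be $d$-regular and $g(t)=a\log t$. If $a<d/2$, then $E$ is $g$-null if and only if $\mathcal H^{d-2a}(E)=0$. If $a\ge d/2$, only the empty set is $g$-null.*

*Proof.* For a union, delete finitely many balls from the $n$th family so that its sum is below $2^{-n}$. The complement of the support is covered infinitely often by countably many balls whose doubles have prior mass zero.

Part 2 follows from the Borel–Cantelli lemma and from the inclusion $B(\theta,r_i)\subset B(c_i,2r_i)$ for $\theta\in B(c_i,r_i)$.

In part 3 the series is comparable to $\sum_ir_i^{d-2a}$. For $s>0$, a set has $\mathcal H^s$-measure zero exactly when it is covered infinitely often by balls with $\sum_i r_i^s<\infty$. The case $a\ge d/2$ follows from part 2. □

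The first main step converts a prior-averaged maximal inequality into a statement about individual parameters.

**Lemma IV.2.** *Let Assumption III.1 hold, and let $O\subset\Theta$ be open. Let $Y_k\ge0$ be adapted, with $P_O(\sup_kY_k\ge y)\le1/y$ for all $y>0$. Then, for every rate $g$ and every $\theta\in O$ outside a $g$-null set,*
$$\limsup_{k\to\infty}\frac{\log Y_k}{g(s_k)}\le1\qquad P_\theta\text{-a.s.}$$

*Proof.* For integers $l>g(1)+1$, put
$$t_l=g^{-1}(l),\qquad r_l=t_l^{-1/2},\qquad \sigma_l=\max\{k:s_k\le t_l\}.$$
Since $s_{k+1}$ is $\mathcal F_k$-measurable and $s_k\ge k$, the time $\sigma_l$ is a bounded stopping time. By Assumption III.1,
$$\big(L_k(\theta)/L_k(\theta')\big)^2\,e^{-s_k|\theta-\theta'|^2}\tag{2}$$
is a $P_{\theta'}$-supermartingale starting at one. Optional stopping and the Cauchy–Schwarz inequality give
$$P_\theta(A)^2\le e^4P_{\theta'}(A)\qquad\text{for }A\in\mathcal F_{\sigma_l},\ |\theta-\theta'|\le2r_l .\tag{3}$$

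Fix a rational $\eta>0$, and define
$$A_l=\Big\{\max_{k\le\sigma_l}Y_k\ge e^{(1+\eta)(l-1)}\Big\},\qquad G_l=\{\theta:\ P_\theta(A_l)\ge l^{-2},\ B(\theta,2r_l)\subset O\}.$$
Choose a maximal set $C_l\subset G_l$ of points at mutual distances greater than $r_l$. The balls $B(c,r_l)$, $c\in C_l$, cover $G_l$. By a volume comparison, no point lies in more than $5^m$ of their doubles.

By (3), $P_{\theta'}(A_l)\ge e^{-4}l^{-4}$ on each doubled ball. Integrating in $\theta'$ gives
$$\sum_{c\in C_l}\pi_0(B(c,2r_l))\le5^me^4l^4P_O(A_l)\le5^me^4l^4e^{-(1+\eta)(l-1)} .$$
The right side remains summable in $l$ after multiplication by $e^{g(r_l^{-2})}=e^l$. Hence $\limsup_lG_l$ is $g$-null.

Let $\theta\in O$ lie outside this set. For large $l$ we have $B(\theta,2r_l)\subset O$, and therefore $P_\theta(A_l)<l^{-2}$. So $P_\theta$-a.s. only finitely many $A_l$ occur. For large $k$, choose $l$ with $t_{l-1}<s_k\le t_l$. Then $k\le\sigma_l$, and
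$$\log Y_k<(1+\eta)(l-1)\le(1+\eta)g(s_k).$$
Taking the union of the exceptional sets over rational $\eta$ completes the proof. □

The second step builds countably many tests that capture almost all of the excitation. It is essential that the family does not depend on $\theta^*$.

**Lemma IV.3.** *Under Assumption III.1 there is a countable family of pairs $(U,T)$, where $U\subset\Theta$ is open and $T_k>0$ is adapted with $T_0=1$, with the following properties.*

1. *$T$ is a $P_\theta$-supermartingale for every $\theta\in U$.*
2. *For every $\theta^*$, the following holds $P_{\theta^*}$-a.s. Whenever $\theta'\in\Theta$, $\tau>0$, $\eta\in(0,1)$ and $I_k^\tau(\theta^*,\theta')\to\infty$, some pair satisfies $\theta'\in U$ and*
$$\log T_k\ge(1-\eta)I_k^\tau(\theta^*,\theta')\quad\text{for all large }k .$$

*Proof.* Decreasing $\tau$ increases $I_k^\tau$, so it suffices to treat rational $\tau$. Fix $z$ with $\Lambda(z)\le1/\tau$, and write $q_\theta=q(\cdot\,;\theta,z)$. The constants below depend only on $\tau$ and the diameter of $\Theta$.

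Assumption III.1 gives $\int(q_\theta-q_{\theta'})^2/q_{\theta'}\le C|\theta-\theta'|^2$. By Cauchy–Schwarz,
$$\int q_\theta\frac{q_\alpha}{q_\beta}=1+\int\frac{(q_\theta-q_\beta)(q_\alpha-q_\beta)}{q_\beta}\le1+C|\theta-\beta||\alpha-\beta| .\tag{4}$$
Since $\log^2y\le y+1/y$, it follows that
$$\int q_\theta\log^2(q_\alpha/q_\beta)\le C.\tag{5}$$

Set $D(\theta;\alpha,\beta)=\int q_\theta\log(q_\alpha/q_\beta)$, so that $K(\alpha,\beta)=D(\alpha;\alpha,\beta)$. By Cauchy–Schwarz and (5), $D$ is $C$-Lipschitz in $\theta$. Jensen's inequality and (4), applied in both orders, give $|D(\theta;\alpha,\alpha')|\le C|\alpha-\alpha'|$. Hence $D$ is $C$-Lipschitz in all three arguments.

Take $\alpha,\beta$ in a countable dense subset of $\Theta$, and a rational $\varepsilon>0$. Let $U=\{\theta:|\theta-\beta|<\varepsilon\}$. Call step $j$ *active* if $\Lambda(z_j)\le1/\tau$ and $K(\alpha,\beta;z_j)\ge\tau/2$. Define
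$$T_k=\prod_{j<k,\ j\text{ active}}e^{-C_1\varepsilon}\,\frac{q(x_{j+1};\alpha,z_j)}{q(x_{j+1};\beta,z_j)} .$$
By (4), property 1 holds for a suitable constant $C_1$.

Let $N_k$ count the active steps before $k$. By (5) and the martingale strong law, $P_{\theta^*}$-a.s. on $\{N_k\to\infty\}$,
$$\log T_k=\sum_{j<k,\ j\text{ active}}\big(D(\theta^*;\alpha,\beta;z_j)-C_1\varepsilon\big)+o(N_k).\tag{6}$$
This holds simultaneously for the whole countable family.

Given $\theta',\tau,\eta$, choose $\alpha$ and $\beta$ at distances less than $\varepsilon$ from $\theta^*$ and $\theta'$, respectively. Then $D(\theta^*;\alpha,\beta)$ and $K(\alpha,\beta)$ are both within $C\varepsilon$ of $K(\theta^*,\theta')$. If $C\varepsilon\le\tau/4$, every step counted in $I_k^\tau$ is active, so $N_k\to\infty$. Moreover, every active step has $K(\theta^*,\theta';z_j)\ge\tau/4$.

The sum $S_k$ of $K(\theta^*,\theta';z_j)$ over active steps therefore satisfies $S_k\ge\max\{I_k^\tau,\tau N_k/4\}$. By (6),
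$$\log T_k\ge S_k-(C+C_1)\varepsilon N_k-o(N_k).$$
If $\varepsilon$ is small enough, the right side eventually exceeds $(1-\eta)S_k$. □

**Theorem IV.4.** *Let Assumption III.1 hold, and fix any prior and any policy. For every rate $g$ there is a $g$-null set $E_g$ such that, for every $\theta^*\notin E_g$, statements (a)–(c) hold $P_{\theta^*}$-a.s.*

*(a) Every neighborhood $O$ of $\theta^*$ satisfies*
$$\liminf_k\frac{\log\pi_k(O)}{g(s_k)}\ge-1 .$$

*(b) Whenever $0<a<a_g(\theta^*,\theta')$, the point $\theta'$ has a neighborhood $U$ with*
$$\limsup_k\frac{\log\pi_k(U)}{g(s_k)}\le1-a .$$

*(c) If $a_g(\theta^*,\theta')>1$ for every $\theta'\ne\theta^*$, then $\pi_k\Rightarrow\delta_{\theta^*}$.*

*In addition, for $\pi_0$-almost every $\theta^*$, and hence for every atom, the following holds $P_{\theta^*}$-a.s.*

*(d) Each $\theta'$ with $I_k^\tau(\theta^*,\theta')\to\infty$ for some $\tau$ has a neighborhood whose posterior mass tends to zero. If all $\theta'\neq\theta^*$ satisfy this condition, then $\pi_k\Rightarrow\delta_{\theta^*}$.*

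*Proof.* Let $O$ belong to a countable base of $\Theta$, with $\pi_0(O)>0$. By (1), $1/\pi_k(O)$ is a martingale under $P_O$ with integral one. By Ville's maximal inequality, it satisfies the hypothesis of Lemma IV.2.

Next, let $(U,T)$ be a pair from Lemma IV.3, and put $Y_k=\pi_k(U)T_k$. For $A\in\mathcal F_k$, (1) and property 1 give
$$\int_AY_{k+1}\,dP_\Theta=\int_AT_{k+1}\,dP_U\le\int_AT_k\,dP_U=\int_AY_k\,dP_\Theta .$$
Thus $Y$ is a nonnegative $P_\Theta$-supermartingale with $Y_0\le1$, and Lemma IV.2 applies with $O=\Theta$.

Let $E_g$ be the union of $\Theta\setminus\operatorname{supp}\pi_0$ and the exceptional sets of these countably many processes. It is $g$-null by Lemma IV.1. For $\theta^*\notin E_g$, the first family of processes gives (a).

For (b), choose $\tau$ and $\eta$ with $(1-\eta)\liminf_kI^\tau_k/g(s_k)>a$, and take the pair supplied by Lemma IV.3. Then $\log T_k\ge a\,g(s_k)$ eventually, whereas $\log Y_k\le(1+o(1))g(s_k)$. Subtracting gives (b).

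For (c), the complement of an open neighborhood of $\theta^*$ is compact. By (b), it is covered by finitely many open sets of vanishing posterior mass.

Finally, each $Y$ is bounded $P_\Theta$-a.s. By Fubini's theorem, all of them are bounded $P_{\theta^*}$-a.s. for $\pi_0$-almost every $\theta^*$. Then $T_k\to\infty$ forces $\pi_k(U)\to0$. Lemma IV.3 and compactness give (d). □

**Remark.** Suppose $q$ is continuous in $z$ and $\Lambda$ is locally bounded. If some limit point of $(z_k)$ gives different kernels for $\theta^*$ and $\theta'$, then $I_k^\tau(\theta^*,\theta')\to\infty$ for small $\tau$. Indeed, $K$ dominates the squared Hellinger distance, which is continuous in $z$. So (d) replaces the linear independence conditions of [1], [2] by pairwise distinguishability, and it allows any prior.

For a prior carried by a countable set, (d) also yields the conclusion $\pi_k(\{\theta^*\})\to1$ of [1]. To see this, note that for finite $F\ni\theta^*$ the ratio $\pi_k(\Theta\setminus F)/\pi_k(\{\theta^*\})$ is a $P_{\theta^*}$-martingale. Ville's inequality then makes $\sup_k\pi_k(\Theta\setminus F)$ tend to zero as $F$ increases.

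Assumption III.1 is not made in [1], [2]. For countable priors it is unnecessary, by the classical singularity criterion of [19].

### B. Convergence of the Control Policy

**Corollary IV.5.** *Let Assumption III.1 hold with $\Lambda\le\bar\Lambda$, and let $|J|\le\bar J$. Suppose $\psi_k$ is optimal at $x_k$ for some $\theta_k\in\mathcal C_k^\gamma\cap\Theta$. On every trajectory with $\pi_k\Rightarrow\delta_{\theta^*}$,*
$$V_{\theta^*}^{\psi_k}(x_k)-\inf_\psi V_{\theta^*}^\psi(x_k)\to0 .$$

*Proof.* Apply (2) over $H$ steps. By Cauchy–Schwarz, uniformly in $\psi$ and $x$,
$$|V^\psi_\theta(x)-V_{\theta^*}^\psi(x)|\le\omega(|\theta-\theta^*|),\qquad\omega(r)=\bar J\big(e^{H\bar\Lambda r^2}-1\big)^{1/2}.$$
The excess cost is therefore at most $2\omega(|\theta_k-\theta^*|)$. Weak convergence makes the marginal quantiles converge, so $\theta_k\to\theta^*$. □

### C. Consistency Requirement

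We now show that the class of $g$-null sets cannot be reduced. Consider the linear system
$$x_{k+1}=\vartheta+b\,u_k+w_k,\qquad w_k\sim N(0,I_d),\quad u_k\in[-3,3]^d,\tag{7}$$
with $\theta=(\vartheta,b)\in[-1,1]^d\times\{0,1\}$ and the uniform prior. This prior is $d$-regular, and Assumption III.1 holds with $\Lambda=1+9d$. The set $O_0=\{b=0\}$ is open in $\Theta$.

**Theorem IV.6.** *Let $g$ be a rate with $g(\lambda t)\le g(t)+C\log\lambda$ for all $\lambda,t\ge1$ and some $C$. Let $E\subset O_0$ be any $g$-null set for system (7).*

*(a) There is a deterministic policy such that, for every $\theta^*\in E$, $P_{\theta^*}$-a.s.,*
$$a_g(\theta^*,\theta')\ge1\ \text{ for all }\theta'\ne\theta^*,\qquad\text{and yet}\qquad\liminf_k\pi_k(O_0)=0 .$$

*(b) There is a deterministic policy such that, for every $\theta^*\in E$, $P_{\theta^*}$-a.s.,*
$$\liminf_k\frac{\log\pi_k(O_0)}{g(s_k)}\le-1 .$$

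The policy makes the wrong model $b=1$ imitate a predictor tuned to $E$. On $E$, this predictor beats the correct model by $g(k)$ in log-likelihood at infinitely many times.

*Proof.* **The policy.** Take balls as in Definition IV.2. Only those centered in $O_0$ meet $E$, and we identify their centers $c_i$ with points of the cube. By regularity, $\sum_ir_i^de^{g(r_i^{-2})}<\infty$. Let $\nu$ be the probability measure on the cube proportional to
$$\mathrm{Leb}+\sum_ir_i^d\,e^{g(r_i^{-2})}\,\delta_{c_i}.$$
Write $y_j=x_{j+1}$. Let $\nu_j$ be the posterior obtained from $\nu$ and $y_0,\dots,y_{j-1}$ in the model $y=\vartheta+w$, and let $p_j$ be its mean.

Fix a deterministic set of probing times, of which $n_k=O(\log k)$ precede $k$. Let $e_j$ be the first unit vector at probing times and zero otherwise. Put $v_j=y_j-u_j$. Let $\bar v_j$ be the average of $v_0,\dots,v_{j-1}$, with $\bar v_0=0$. The input is
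$$u_j=\begin{cases}p_j+e_j-\bar v_j&\text{in tracking mode},\\ p_j+e_j&\text{in reset mode}.\end{cases}$$
The policy starts in tracking mode. Before choosing $u_j$, it switches to reset mode if $|\bar v_j|_\infty>1/2$, and back to tracking mode if $|\bar v_j|_\infty\le1/4$. All inputs lie in $[-3,3]^d$.

Fix $\theta^*=(\vartheta^*,0)\in E$, so that $y_j=\vartheta^*+w_j$. Below, $O(\cdot)$ denotes an almost sure bound and $O_P(\cdot)$ a bound in probability. With $\bar w_k=k^{-1}\sum_{j<k}w_j$, set
$$\ell_k(\vartheta)=\frac{L_k(\vartheta,0)}{L_k(\theta^*)}=\exp\Big(k\langle\vartheta-\vartheta^*,\bar w_k\rangle-\tfrac k2|\vartheta-\vartheta^*|^2\Big).$$

**Step 1: the predictor converges.** Let $\rho_j^2=\int|\vartheta-\vartheta^*|^2d\nu_j$. We have $|\bar w_j|=O(\sqrt{\log j/j})$. Integrating the Lebesgue part of $\nu$ over $|\vartheta-\vartheta^*|\le1/j$ gives $\int\ell_j\,d\nu\ge cj^{-d}$ for large $j$. Also, $\ell_j(\vartheta)\le e^{-j|\vartheta-\vartheta^*|^2/4}$ whenever $|\vartheta-\vartheta^*|\ge4|\bar w_j|$.

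Hence $\nu_j$ eventually has mass at most $1/j$ outside a ball of radius $O(\sqrt{\log j/j})$ around $\vartheta^*$. Therefore
$$|p_j-\vartheta^*|^2\le\rho_j^2=O(\log j/j).$$
Since $n_k=O(\log k)$, the $i$th probing time grows at least exponentially in $i$. Thus, almost surely,
$$\sum_j\rho_j^4<\infty,\qquad\sum_j\frac{\rho_j+|e_j|}{j+1}<\infty,\qquad\sum_j\rho_j|e_j|<\infty.\tag{8}$$

**Step 2: resets stop.** Put
$$\xi_j=y_j-p_j-e_j=w_j+(\vartheta^*-p_j)-e_j .$$
By (8), the series $\sum_j\xi_j/(j+1)$ converges a.s.

In reset mode $v_j=\xi_j$. The averages of the $\xi_j$ tend to zero by Kronecker's lemma, so every reset phase ends.

In tracking mode $v_j-\bar v_j=\xi_j$, so $\bar v_{j+1}=\bar v_j+\xi_j/(j+1)$. Each completed tracking phase therefore moves the partial sums of a convergent series by more than $1/4$. This can happen only finitely often. So the policy eventually stays in tracking mode, and $\bar v_j\to\bar v_\infty\in[-\frac12,\frac12]^d$.

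**Step 3: the two marginal likelihoods.** Let $M_k^b=\int_{[-1,1]^d}L_k(\vartheta,b)\,d\vartheta\,/L_k(\theta^*)$. Then $\pi_k(O_0)\le M_k^0/M_k^1$. Integrating $\ell_k$ over $\mathbb R^d$ gives
$$\log M_k^0\le\tfrac d2\log\tfrac{2\pi}k+\tfrac k2|\bar w_k|^2=-\tfrac d2\log k+O_P(1).\tag{9}$$

For $b=1$, use the identity
$$\sum_{j<k}|v_j-\vartheta|^2=k|\vartheta-\bar v_k|^2+\sum_{j<k}\frac j{j+1}|v_j-\bar v_j|^2 .$$
By Step 2, $v_j-\bar v_j=\xi_j$ for large $j$, and $\bar v_\infty$ is interior to the cube. Hence
$$\log M_k^1=\frac12\sum_{j<k}\big(|w_j|^2-|\xi_j|^2\big)+\frac12\sum_{j<k}\frac{|\xi_j|^2}{j+1}-\frac d2\log k+O(1).$$
The difference $\xi_j-w_j$ is bounded and $\mathcal F_j$-measurable. So the partial sums of
$$\frac{|w_j|^2-d+2\langle w_j,\xi_j-w_j\rangle}{j+1}$$
form an $L^2$-bounded martingale. It follows that $\sum_{j<k}|\xi_j|^2/(j+1)\ge d\log k-O(1)$.

Expanding $|\xi_j|^2=|y_j-p_j-e_j|^2$ and using (8), we obtain
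$$\log M_k^1\ge Q_k-\frac{n_k}2+\sum_{j<k}\langle e_j,w_j\rangle-O(1),\tag{10}$$
where $Q_k=\frac12\sum_{j<k}(|w_j|^2-|y_j-p_j|^2)$. The sum displayed in (10) has law $N(0,n_k)$.

**Step 4: the predictor does as well as the mixture.** Factoring the mixture into predictive densities gives $e^{-Q_k}\int\ell_k\,d\nu=\prod_{j<k}R_j$, where
$$R_j=\int\exp\Big(\langle\vartheta-p_j,y_j-p_j\rangle-\tfrac12|\vartheta-p_j|^2\Big)\nu_j(d\vartheta).$$
Its conditional mean satisfies
$$\mathbb E[R_j\mid\mathcal F_j]=\int e^{\langle\vartheta-p_j,\,\vartheta^*-p_j\rangle}\nu_j(d\vartheta)\le1+C\rho_j^4,$$
because the exponent is bounded, has $\nu_j$-mean zero, and has second moment at most $\rho_j^4$. Thus $\prod_{j<k}R_j/(1+C\rho_j^4)$ is a nonnegative supermartingale, and it is a.s. bounded. By (8),
$$Q_k\ge\log\int\ell_k\,d\nu-O(1).\tag{11}$$

**Step 5: conclusion.** Infinitely many $i$ satisfy $|c_i-\vartheta^*|\le r_i$. Along these indices put $k=\lfloor r_i^{-2}\rfloor$, which tends to infinity. Then $\log\ell_k(c_i)$ is Gaussian with mean at least $-1/2$ and variance at most one. Moreover,
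$$\log\nu(\{c_i\})\ge g(k)-\tfrac d2\log k-C .$$
Combining these facts with (9)–(11) gives, along this deterministic sequence of times,
$$-\log\pi_k(O_0)\ge g(k)-\frac{n_k}2-O_P\big(1+\sqrt{n_k}\big).\tag{12}$$
Events whose probabilities tend to one occur infinitely often almost surely. Also, $g(s_k)=g(k)+O(1)$. Taking no probes in (12) proves (b).

For (a), choose the probing times so that
$$n_k=2g(k)-2g(k)^{2/3}+O(1).$$
This is possible because $2g(k)-2g(k)^{2/3}$ is eventually increasing and has increments tending to zero. The right side of (12) then tends to infinity in probability, so $\liminf_k\pi_k(O_0)=0$ a.s.

It remains to check the excitation. Against $\theta'=(\vartheta',0)\ne\theta^*$, the divergence is a positive constant, so $a_g=\infty$. Against $\theta'=(\vartheta',1)$, Steps 1 and 2 give
$$K(\theta^*,\theta';z_j)=\tfrac12|\vartheta'-\bar v_\infty+e_j|^2+o(1).$$
If $\vartheta'\ne\bar v_\infty$, the nonprobing steps give $a_g=\infty$. If $\vartheta'=\bar v_\infty$, the probes give $I_k^\tau\ge(1-o(1))n_k/2$ for small $\tau$, so $a_g\ge1$. □

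For $a>0$, let $F_a$ be the set of $\theta^*$ at which the following implication does not hold almost surely:
$$a_{\log}(\theta^*,\theta')\ge a\ \text{ for all }\theta'\ne\theta^*\quad\Longrightarrow\quad\pi_k\Rightarrow\delta_{\theta^*}.$$

**Corollary IV.7.** *Let Assumption III.1 hold, and let the prior be $d$-regular. For every policy, $F_a$ is empty if $a>d/2$, and*
$$\dim_{\mathrm H}F_a\le d-2a\qquad\text{if }0<a<d/2 .$$
*For each $0<a<d/2$, system (7) has a policy for which equality holds and $F_a$ contains a dense $G_\delta$ subset of $O_0$.*

*Proof.* For $0<a'<a$, Theorem IV.4(c) gives $F_a\subset E_{a'\log}$. Apply Lemma IV.1(3) and let $a'\uparrow a$.

For the converse, take the union of a dense $G_\delta$ set of dimension zero and countably many subsets of $O_0$ whose dimensions increase strictly to $d-2a$. This union has dimension $d-2a$ and $\mathcal H^{d-2a}$-measure zero. Apply Theorem IV.6(a) with $g(t)=a\log t$. □

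## V. Examples and Discussion

**Risk monitoring.** Theorem IV.4(a) needs no excitation, and it gives a certificate that can be evaluated online. Let $\theta^*\notin E_g$ and $\eta,\varepsilon>0$. Almost surely, for all large $k$, every Borel set $C$ with
$$\pi_k(C)\ge1-e^{-(1+\eta)g(s_k)}\tag{13}$$
meets $B(\theta^*,\varepsilon)$. If a monitor observes such sets at all large times, with diameters tending to zero, the posterior is consistent. For a $d$-regular prior, the credible level $1-s_k^{-a}$ with $a>d/2$ has this property at every parameter. Theorem IV.6(b) shows that $1+\eta$ in (13) cannot be replaced by $1-\eta$.

**Linearly parameterized systems.** For these systems the certificate handles all the information, including vanishing increments. Let $f(z,\theta)=f_0(z)+\Phi(z)\theta$, with standard Gaussian noise and the uniform prior on a convex body in $\mathbb R^d$. Take $\Lambda=1+\|\Phi\|^2$. Let $\lambda_k$ be the least eigenvalue of $\sum_{j<k}\Phi(z_j)^\top\Phi(z_j)$, and let $\hat\theta_k$ be the least squares estimate constrained to $\Theta$.

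The posterior density is $e^{-\lambda_k|\theta-\hat\theta_k|^2/2}$ times a function that is nonincreasing along rays from $\hat\theta_k$. Hence
$$\pi_k(|\theta-\hat\theta_k|>r)\le\Pr(\chi_d^2>\lambda_kr^2).$$
Fix $\kappa,\varepsilon>0$. Apply (13) with $g(t)=\frac12\kappa\varepsilon^2\log t$ and $C=B(\hat\theta_k,r)$, and let $r\downarrow\varepsilon$. For $\theta^*\notin E_g$ we obtain, almost surely,
$$\liminf_k\frac{\lambda_k}{\log s_k}\ge\kappa\quad\Longrightarrow\quad\limsup_k|\hat\theta_k-\theta^*|\le\varepsilon .$$
Here $\mathcal H^{d-\kappa\varepsilon^2}(E_g)=0$ if $\kappa\varepsilon^2<d$, and $E_g$ is empty otherwise. In this Gaussian setting, the bound interpolates between the conclusions of [4] and [8].

**The threshold $\tau$ is needed for nonlinear systems.** Let $\Theta=[0,1]\cup\{3\}$ and $\theta^*=3$, with prior $\frac12\mathrm{Leb}+\frac12\delta_3$. The input is a pair $(c,h)$, the noise is $N(0,1)$, and $f=(h-|\theta-c|)_+$. Assumption III.1 holds with $\Lambda=1$.

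In stage $n\ge1$, set $h=2^{-n}$ and apply each $c\in2^{-n}\mathbb Z\cap[0,1]$ exactly $4^n/2$ times. Each stage supplies information at least $1/16$ against every $\theta'\in[0,1]$, and stage $n$ ends by time $O(8^n)$. The unthresholded information thus grows at least logarithmically, and $\theta^*$ is an atom.

Now let $\ell_k=L_k/L_k(\theta^*)$, and let $f_j$ be the regression function at step $j$. For $\theta,\theta'\in[0,1]$, stage $n$ contributes at most $1/2$ to $\sum_jf_j(\theta)f_j(\theta')$. It contributes nothing unless $|\theta-\theta'|<2^{1-n}$. Therefore
$$\mathbb E[\ell_k(\theta)\ell_k(\theta')]=\exp\Big(\sum_{j<k}f_j(\theta)f_j(\theta')\Big)\le\Big(\frac2{|\theta-\theta'|}\Big)^{1/(2\log2)} .$$
The exponent is below one, so $\int_0^1\ell_k\,d\theta$ is an $L^2$-bounded martingale of mean one. Its limit is positive with positive probability, and on that event the posterior is inconsistent. This is the familiar second-moment argument for multiplicative chaos [20].

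**Scope.** The upper bounds hold for every system satisfying Assumption III.1 and for every policy. The converse uses system (7) and a policy tailored to the prescribed set. It shows that the bounds are optimal for this class of systems and policies. A particular controller, including the one in [1], may have a smaller exceptional set.

## References

[1] Y. Li, Y. Lin, E. Zhou, and F. Zhang. Risk-aware model predictive control enabled by Bayesian learning. *American Control Conference*, 2022.

[2] Y. Li, Y. Lin, E. Zhou, and F. Zhang. Bayesian risk-averse model predictive control with consistency and stability guarantees. arXiv:2511.21871, 2025.

[3] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.

[4] J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 22, 1977.

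[5] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 35, 1990.

[6] I. Hu. On sequential designs in nonlinear problems. *Biometrika*, 85, 1998.

[7] K. Nassiri-Toussi and W. Ren. On the convergence of least squares estimates in white noise. *IEEE Transactions on Automatic Control*, 39, 1994.

[8] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

[9] T. L. Lai. Asymptotic properties of nonlinear least squares estimates in stochastic regression models. *Annals of Statistics*, 22, 1994.

[10] K. Skouras. Strong consistency in nonlinear stochastic regression models. *Annals of Statistics*, 28, 2000.

[11] K. Du, Y. Nair, and L. Janson. Bernstein–von Mises for adaptively collected data. arXiv:2511.06639, 2025.

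[12] J. Milz, A. Shapiro, and E. Zhou. Stochastic optimal control with side information and Bayesian learning. arXiv:2602.22047, 2026.

[13] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 1965.

[14] B. J. K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, 2016.

[15] J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14, 1986.

[16] A. Barron and N. Hengartner. Information theory and superefficiency. *Annals of Statistics*, 26, 1998.

[17] J. H. Lutz. Dimension in complexity classes. *SIAM Journal on Computing*, 32, 2003.

[18] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38, 2023.

[19] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33, 1977.

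[20] J.-P. Kahane. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9, 1985.
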